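\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\Exp}{{\mathbb E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Sum Capacity of $K$-User Gaussian Degraded Interference Channels
via Single-User Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Jose and Vishwanath for the
sum capacity of real, scalar, $K$-user Gaussian interference channels that are
degraded, meaning that the channel matrix has rank one. The idea is to convert
any code for such a channel into a single-user code for $K$ blocks of the
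Gaussian channel with feedback. In block $i$, the transmitter sends one linear
estimation error, which lets the receiver improve its copy of output $i-1$ to a
copy of output $i$. The power of this block is at most the $i$-th
signal-to-noise ratio in the formula. The converse therefore reduces to the
textbook fact that feedback does not increase capacity. Apart from that fact,
whose proof is included, it consists of two linear identities and one variance
computation.
\end{abstract}

\section{Introduction}
Few interference channels with more than two users have a known sum capacity.
One exception is the Gaussian degraded channel, in which all receivers observe
noisy multiples of the same linear combination of the inputs. The two-user case
is due to Sato \cite{Sato} and Sason \cite{Sason}. Jose and Vishwanath
\cite{JV} settled the $K$-user case by showing that successive interference
cancellation (SIC) achieves the sum capacity. The achievability of their formula
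is routine, and the work lies in the converse.

The earlier converses specialize general multi-user bounds. In \cite{JV}, a
genie-aided multiple access bound in the style of Kramer \cite{Kramer} is posed
as an optimization over matrices. Two $K\times K$ matrices are then constructed,
and a third is used to evaluate a determinant. The simplest earlier proof that
we know is Tuninetti's \cite[Cor.~4]{Tuninetti}. It derives a single-letter
bound for memoryless interference channels by giving inputs and outputs to the
receivers as side information. It then shows that Gaussian inputs maximize this
bound, and evaluates it for a recursively chosen noise covariance. (A second
argument in that paper is discussed in Remark~\ref{rem:bc}.) Farsani
\cite{Farsani}, and Farsani and Khandani \cite{FK}, obtain single-letter
expressions for wider classes of networks, which must still be maximized over
the input distributions. For two users, Rioul \cite{Rioul} gives a short proof
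of the related corner point by data processing for divergence.

Our goal is a converse in which the only information inequality concerns a
single user. The formula of \cite{JV} has the form
$\sum_i\frac12\log(1+Q_i)$. We read $Q_i$ as the power that a transmitter with
feedback needs in order to raise a receiver from output $i-1$ to output $i$,
once that receiver knows the first $i-1$ messages. With powers
$Q_1,\ldots,Q_K$, one receiver can thus run all $K$ decoders in turn, and the
point-to-point converse bounds the sum rate. No multi-user outer bound,
single-letterization, matrix computation or entropy power inequality is needed.

The ingredients are known. Letting one receiver imitate the others is the idea
behind \cite{Kramer,JV}. The coupling of the noises in \eqref{eq:couple} below
appears in \cite{JV,Tuninetti}, and is the incremental channel of \cite{GSV}.
Linear estimation underlies the bounds in \cite{Kramer,Tuninetti}, and
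estimation errors at several signal-to-noise ratios (SNRs) are used to bound
rates in \cite{BS}. Sending the estimation error over a channel with feedback is
the scheme of Elias \cite{Elias} and of Schalkwijk and Kailath \cite{SK}; see
also \cite{GN}. The contribution here is to use that scheme as a reduction which
proves the converse. We have not seen this reduction elsewhere.

Section~\ref{sec:model} describes the channel. Section~\ref{sec:feedback}
recalls the single-user bound, and Section~\ref{sec:sum} proves the sum-capacity
formula. Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}
The channel matrix is $\bH=\ba\bb^*$ with $\ba,\bb\in\bbR^K$. The users are
numbered so that $a_1^2\le\cdots\le a_K^2$, and we put $a_0=0$. Zero, negative
and repeated entries are allowed. Over a block of length $n$, receiver $i$
observes
\begin{equation}
\label{eq:channel}
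Y_i=a_iS+Z_i,\qquad S=\sum_{j=1}^K b_jX_j,
\end{equation}
where $X_j\in\bbR^n$ is the input of transmitter $j$, and
$Z_i\sim\calN(0,N\bI)$ is independent of the inputs.

The messages $M_1,\ldots,M_K$ are independent, and $M_j$ is uniform on a set of
size $\lceil2^{nR_j}\rceil$. The input $X_j$ is a function of $M_j$ and
satisfies $\Exp\|X_j\|^2\le nP$. Receiver $i$ applies a decoder $\phi_i$, whose
error probability is $\epsilon_i=\Pr[\phi_i(Y_i)\ne M_i]$. A rate tuple is
achievable if there are codes for which every $\epsilon_i\to0$ as
$n\to\infty$. The sum capacity $C_\Sigma$ is the supremum of $\sum_iR_i$ over
achievable tuples.

\subsection{Notation}
Logarithms are to base two, $h$ is differential entropy, and
$V^i=(V_1,\ldots,V_i)$. Dividing all signals by $\sqrt N$ replaces $P$ by $P/N$,
so we take $N=1$ until the final statement. For $1\le i\le K$, define
\begin{equation}
\label{eq:BQ}
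B_i=P\sum_{j=i}^K b_j^2,\qquad
Q_i=\frac{(a_i^2-a_{i-1}^2)B_i}{1+a_{i-1}^2B_i},
\end{equation}
and let $B_{K+1}=0$. The claim to be proved is that $C_\Sigma$ equals
\[
C=\frac12\sum_{i=1}^K\log(1+Q_i).
\]

\section{Outer Bound for a Single-User Channel with Feedback}
\label{sec:feedback}
Consider one transmitter with a message $M$, uniform on a finite set $\calM$. In
block $i=1,\ldots,K$ it sends $U_i\in\bbR^n$, and one receiver observes
\begin{equation}
\label{eq:fb}
V_i=U_i+W_i.
\end{equation}
The noises $W_i\sim\calN(0,\bI)$ are independent of each other and of $M$. There
is feedback, so $U_i$ may be any function of $(M,V^{i-1})$. The next lemma is
the usual statement that feedback does not increase capacity
\cite{Shannon}, \cite[Ch.~9]{CT}.

\begin{lem}
\label{lem:fb}
Suppose that $\Exp\|U_i\|^2\le nQ_i$ for every $i$, and that $M$ can be decoded
from $V^K$ with error probability at most $\epsilon$. Then
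$(1-\epsilon)\log|\calM|\le1+nC$.
\end{lem}
\begin{IEEEproof}
Fano's inequality gives $(1-\epsilon)\log|\calM|\le1+I(M;V^K)$. The pair
$(M,V^{i-1})$ determines $U_i$ and is independent of $W_i$. Hence
\begin{align*}
I(M;V^K)&=\sum_{i=1}^K\big[h(V_i\mid V^{i-1})-h(W_i)\big]\\
&\le\sum_{i=1}^K\big[h(V_i)-h(W_i)\big]\le nC.
\end{align*}
The last step holds because $\Exp\|V_i\|^2\le n(1+Q_i)$, and the white Gaussian
vector has the largest entropy for a given power.
\end{IEEEproof}

\section{Sum Capacity of Degraded Interference Channels}
\label{sec:sum}

\subsection{Achievability}
We use the SIC scheme of \cite{JV}. Let
\[
r_i=\frac12\log\left(1+\frac{a_i^2b_i^2P}{1+a_i^2B_{i+1}}\right)
=\frac12\log\frac{1+a_i^2B_i}{1+a_i^2B_{i+1}}.
\]
Draw all codeword symbols independently from $\calN(0,P')$, with $P'<P$.
Receiver $k$ decodes and subtracts the codewords of users $1,\ldots,k$ in turn.
Suppose that the first $i-1$ have been removed correctly. Averaged over the
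codebooks, user $i\le k$ then sees a white Gaussian noise channel with SNR
\[
\frac{a_k^2b_i^2P'}{1+a_k^2P'\sum_{j>i}b_j^2},
\]
which is smallest for $k=i$. A random Gaussian codebook has vanishing error
probability at every rate below $\frac12\log(1+\mathrm{SNR})$
\cite[Ch.~9]{CT}, and there are at most $K^2$ decoding steps. Sending zero in
place of any codeword of energy above $nP$ enforces the power constraint and
adds a vanishing probability of error. Letting $P'\to P$, we obtain achievable
rates arbitrarily close to $(r_1,\ldots,r_K)$. Since $a_0=B_{K+1}=0$, shifting
the index in the denominators gives
\begin{equation}
\label{eq:ach}
C_\Sigma\ge\sum_{i=1}^Kr_i
=\frac12\sum_{i=1}^K\log\frac{1+a_i^2B_i}{1+a_{i-1}^2B_i}=C.
\end{equation}

\subsection{Outer Bound}
Fix any code for \eqref{eq:channel}. We may assume that $\Exp X_j=0$, because
subtracting the means does not increase the powers and the receivers can add
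them back. By independence of the inputs,
\begin{equation}
\label{eq:tail}
S_i=\sum_{j\ge i}b_jX_j\quad\text{satisfies}\quad\Exp\|S_i\|^2\le nB_i.
\end{equation}
We build a code for the channel \eqref{eq:fb} with message
$M=(M_1,\ldots,M_K)$.

First, we realize the outputs $Y_i$ using the noises $W_i$. As
$|a_{i-1}|\le|a_i|$, there are angles with $a_{i-1}=a_i\cos\theta_i$ and
$\theta_1=\pi/2$. Put $c_i=a_i\sin\theta_i$, so that $c_i^2=a_i^2-a_{i-1}^2$.
Starting from $Z_0=Y_0=0$, define
\begin{equation}
\label{eq:couple}
Z_i=Z_{i-1}\cos\theta_i+W_i\sin\theta_i,\qquad Y_i=a_iS+Z_i.
\end{equation}
For $i\ge1$, the vector $Z_i$ is $\calN(0,\bI)$ and independent of $M$. Thus
$(M,Y_i)$ has the same law as in the interference channel. Moreover,
$a_{i-1}\cos\theta_i+c_i\sin\theta_i=a_i$, so
\begin{equation}
\label{eq:upgrade}
Y_i=Y_{i-1}\cos\theta_i+(c_iS+W_i)\sin\theta_i.
\end{equation}

A receiver that holds $Y_{i-1}$ therefore needs only $c_iS+W_i$ to form $Y_i$.
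To save power, the transmitter leaves out the part of $S$ that this receiver can
predict. In block $i$ it sends
\begin{equation}
\label{eq:enc}
U_i=c_i(S-\hat S_i),\quad
\hat S_i=\frac{\sum_{j<i}b_jX_j+a_{i-1}B_iY_{i-1}}{1+a_{i-1}^2B_i}.
\end{equation}
This is a valid encoder. The transmitter knows $M$, and feedback reveals
$W_l=V_l-U_l$ for $l<i$, so it also knows $Y_{i-1}$.

\begin{lem}
\label{lem:red}
The encoder \eqref{eq:enc} satisfies $\Exp\|U_i\|^2\le nQ_i$ for every $i$, and
$M$ can be decoded from $V^K$ with error probability at most
$\sum_i\epsilon_i$.
\end{lem}
\begin{IEEEproof}
Substituting $Y_{i-1}=a_{i-1}S+Z_{i-1}$ in \eqref{eq:enc} gives
\begin{equation}
\label{eq:err}
S-\hat S_i=\frac{S_i-a_{i-1}B_iZ_{i-1}}{1+a_{i-1}^2B_i}.
\end{equation}
The noise $Z_{i-1}$ has mean zero and is independent of $S_i$. By
\eqref{eq:tail},
\[
\Exp\|U_i\|^2\le c_i^2\,\frac{nB_i+na_{i-1}^2B_i^2}{(1+a_{i-1}^2B_i)^2}=nQ_i.
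\]

Suppose that the receiver holds $Y_{i-1}$ and $M_1,\ldots,M_{i-1}$, as it does
for $i=1$. It computes $\hat S_i$, and then
\[
V_i+c_i\hat S_i=c_iS+W_i.
\]
From this it obtains $Y_i$ by \eqref{eq:upgrade}, and it declares $\phi_i(Y_i)$
to be the $i$-th message. Let the receiver carry out these steps for
$i=1,\ldots,K$, using its own earlier decisions. By induction, it recovers $M$
whenever $\phi_i(Y_i)=M_i$ for all $i$. By the union bound, this event fails
with probability at most $\sum_i\epsilon_i$.
\end{IEEEproof}

Lemmas~\ref{lem:fb} and~\ref{lem:red} show that every code with
$\sum_i\epsilon_i<1$ satisfies
\begin{equation}
\label{eq:conv}
\Big(1-\sum_{i=1}^K\epsilon_i\Big)\sum_{i=1}^KR_i\le C+\frac1n.
\end{equation}
Letting $n\to\infty$ and $\epsilon_i\to0$ gives $C_\Sigma\le C$.

\subsection{Sum Capacity}
Combining \eqref{eq:ach} with \eqref{eq:conv} and restoring the noise variance
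proves the main theorem of \cite{JV}.

\begin{thm}
Let $\bH=\ba\bb^*$, where $\ba,\bb\in\bbR^K$ and $a_1^2\le\cdots\le a_K^2$, and
put $a_0=0$. With power $P$ at each transmitter and noise variance $N>0$ at each
receiver, the Gaussian interference channel \eqref{eq:channel} has sum capacity
\[
C_\Sigma=\frac12\sum_{i=1}^K\log\left(1+
\frac{(a_i^2-a_{i-1}^2)P\sum_{j=i}^Kb_j^2}
{N+a_{i-1}^2P\sum_{j=i}^Kb_j^2}\right).
\]
\end{thm}

\begin{rem}
The proof explains both factors of $Q_i$ in \eqref{eq:BQ}. The factor
$a_i^2-a_{i-1}^2$ is the gain that separates two consecutive receivers. The
factor $B_i/(1+a_{i-1}^2B_i)$ bounds the error, per symbol, with which the
weaker receiver can estimate the signals that it has not decoded.
\end{rem}

\begin{rem}
\label{rem:bc}
In \cite[Th.~5]{Tuninetti}, the transmitters are allowed to cooperate, and the
resulting broadcast region is evaluated at the power split $(b_i^2P)_i$. This
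shows that the SIC rates lie on the boundary of an outer bound. It does not by
itself bound the sum rate by $C$, since the region is a union over all splits.
For example, if $\ba=(1,2)^*$, $\bb=(1,1)^*$ and $P=N=1$, the broadcast region
contains a point of sum rate $\frac12\log9$, whereas $C=\frac12\log7.5$. That
route needs a further argument, as well as the converse for the Gaussian
broadcast channel. Our transmitter also knows all the messages, but the proof
retains all $K$ power bounds in \eqref{eq:tail}, and not only the first.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}
Every code for a $K$-user Gaussian interference channel with a rank-one channel
matrix yields a single-user feedback code with the same total message and block
powers at most $Q_1,\ldots,Q_K$. The converse for the sum capacity then follows
from the point-to-point converse. The argument is specific to the degraded
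structure, and does not replace the more general outer bounds of
\cite{JV,Tuninetti}.

\end{document}
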